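# A Short Proof of the Strictly Proper Pair Characterization

Claude

*Autonomous unpublished manuscript*

A decision maker who asks experts to forecast the result of each of its actions can check only the forecast for the action it takes. Chen, Kash, Ruberry and Shnayder characterized the strictly proper ways of deciding and paying in this setting: every action needs positive probability, and scores must come from a strictly convex function and its subgradients. We give a short proof for finitely many actions, finitely many (at least two) outcomes, and regular scores, which may equal $-\infty$. The proof quotes no other result and derives both directions from the fact that an expected score is affine in the expert's belief. One point in the statement needs care. The subgradient is the same under every decision policy, but the matrix representing it must be allowed to vary. With one matrix for all policies the "only if" direction is false. We give a counterexample and show that the missing term is exactly a fair lottery on the action taken.

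Additional Key Words and Phrases: Decision markets, scoring rules, information elicitation, convexity

## 1. INTRODUCTION

Which of three seed varieties should a farmer plant? An agronomist can estimate the chance of a good harvest for each, but only one variety will be sown. If the agronomist is paid for accuracy, her report affects both how she is graded and which estimate is graded. She may profit by steering the farmer toward the variety that is easiest to forecast.

Chen et al. [2012] call a method of deciding and a method of scoring a *strictly proper pair* if steering has no effect on the expected score and an honest report is uniquely best. Their main result, Theorem 4.2, describes these pairs when actions and outcomes are finite and scores are regular. The decision maker must give every action positive probability, and must build its scores from a strictly convex function, dividing a subgradient by the probability of the action taken.

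We shorten the proof in two ways. First, we establish strict convexity before anything else, in one line. Full support then needs no theorem of its own, because a strictly convex function cannot ignore one of its arguments. Second, we let each decision policy supply its own matrix for the subgradient. The scoring formula then reduces to the definition of that matrix, and realized scores under different policies never have to be compared.

The second change also repairs an error. The original proof makes that comparison through an identity that does not hold in general. If the theorem is read as requiring a single matrix for all policies, its "only if" direction is false. We prove the theorem, with its formula unchanged, in Section 4.1. In Section 4.2 we determine exactly when a single matrix suffices. Section 5 applies the same argument to a single expert.

## 2. BACKGROUND AND RELATED WORK

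The link between proper scoring rules and convex functions is due to McCarthy [1956] and Savage [1971], and was developed by Hendrickson and Buehler [1971] and Gneiting and Raftery [2007]. Hanson [1999] proposed decision markets, and Othman and Sandholm [2010] studied their incentives under a deterministic decision rule. Characterizations for randomized rules appeared in Chen and Kash [2011] for one expert and in Chen et al. [2011] for markets, and were unified by Chen et al. [2012]. Our theorem numbers and our correction refer to that manuscript. We have not checked the wording of its journal version [Chen et al. 2014].

The proof of Chen et al. [2012] is the closest to ours, and we take two choices from it: the convex function is the expected score of an honest expert, and the subgradient comes from scores weighted by action probabilities. That proof establishes full support as a separate theorem and appeals to Hendrickson and Buehler [1971] for strict convexity. It builds the subgradient at a reference policy and then transfers it to the other policies. Our argument needs none of these steps.

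The shortest other route we know is through Frongillo and Kash [2021], who characterize all truthful scores that are affine in an agent's type and list decision rules among their applications. Like them, we treat a subgradient as a function. Their general theorem describes expected scores, so using it here means proving that theorem, proving full support, and then passing from expected to realized scores. We carry out the whole argument directly, including its convex analysis.

The two convexity arguments we use are standard. Strict properness is well known to make the honest expected score strictly convex (see Dawid and Musio [2014], Theorem 1), and a tangent to a strictly convex function is well known to touch it only once. Waggoner [2021] proves the latter fact for extended-valued subgradients. Our contribution is the arrangement that reduces the characterization to these two lines and three immediate observations.

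Finally, Wang and Pfeiffer [2021] observed that adding a zero-mean lottery on the chosen action changes a decision market's realized payoffs while preserving its expected payoffs. Our counterexample is such a lottery, and Corollary 4.3 shows that these lotteries are all that the single-matrix formula omits.

## 3. THE DECISION MAKING FRAMEWORK

In this section we recall the model of Chen et al. [2012] and fix the meaning of a subgradient.

### 3.1. Predictions, Policies and Scores

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and outcomes. We assume $|\mathcal O|\ge 2$, since otherwise there is nothing to predict. Predictions and beliefs belong to the convex set $\mathcal P$ of $\mathcal A\times\mathcal O$ matrices whose rows are probability distributions. We write $G:Q=\sum_{a,o}G_{a,o}Q_{a,o}$, with the usual convention $0\cdot(-\infty)=0$.

A *decision rule* is a map $d:\mathcal P\to\Delta(\mathcal A)$. A *policy* $\mathbf d$ will always mean an element of its image. The rule has *full support* if $\mathbf d_a>0$ for every policy $\mathbf d$ and action $a$.

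A *decision scoring rule* pays $s_{a,o}(\mathbf d,P)\in\mathbb R\cup\{-\infty\}$ for prediction $P$ when action $a$ is drawn from $\mathbf d$ and outcome $o$ follows. We assume throughout that it is *regular*, meaning that the value $-\infty$ occurs only if $\mathbf d_a=0$ or $P_{a,o}=0$. An expert who believes $Q$ and predicts $P$ expects

$$v_{\mathbf d}(Q,P)=\sum_{a,o}\mathbf d_a\,Q_{a,o}\,s_{a,o}(\mathbf d,P).$$

By regularity, $v_{\mathbf d}(P,P)$ is finite.

*Definition 3.1 (Strictly Proper Pair).* The pair $(d,s)$ is strictly proper if, for all policies $\mathbf d,\mathbf d'$ and all $P,Q\in\mathcal P$,

$$v_{\mathbf d}(Q,P)=v_{\mathbf d'}(Q,P), \tag{1}$$

$$v_{\mathbf d}(Q,P)<v_{\mathbf d}(Q,Q)\quad\text{whenever }P\ne Q. \tag{2}$$

When (1) holds we drop the subscript. For any pair, expected scores respect mixtures of beliefs:

$$v_{\mathbf d}\big(\lambda Q+(1-\lambda)R,\,P\big)=\lambda\, v_{\mathbf d}(Q,P)+(1-\lambda)\,v_{\mathbf d}(R,P),\qquad 0<\lambda<1. \tag{3}$$

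This holds term by term, including for terms whose score is $-\infty$.

### 3.2. Subgradients and their Matrices

*Definition 3.2 (Subgradient).* Let $g:\mathcal P\to\mathbb R$ and $P\in\mathcal P$. Let $G$ be a matrix over $\mathbb R\cup\{-\infty\}$ that is finite wherever $P$ is positive, so that $G:(Q-P)=G:Q-G:P$ is well defined. If

$$g(P)+G:(Q-P)\le g(Q)\qquad\text{for all }Q\in\mathcal P,$$

then the function $Q\mapsto G:(Q-P)$ on $\mathcal P$ is a *subgradient* of $g$ at $P$, and $G$ is a *matrix of* that subgradient.

Infinite entries are there to cover rules such as the logarithmic score. A subgradient has many matrices: the rows of $Q-P$ sum to zero, so adding a constant to a row of $G$ leaves the function unchanged.

## 4. CHARACTERIZING STRICTLY PROPER PAIRS

We first prove the characterization, then examine the choice of matrix in its formula.

### 4.1. The Characterization and its Proof

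**THEOREM 4.1 (STRICTLY PROPER PAIRS).** *A pair $(d,s)$ is strictly proper if and only if $d$ has full support and there are a strictly convex $g:\mathcal P\to\mathbb R$ and a subgradient $g^\star(P)$ of $g$ at each $P$ such that, for every policy $\mathbf d$ and prediction $P$, some matrix $G$ of $g^\star(P)$ satisfies*

$$s_{a,o}(\mathbf d,P)=g(P)-G:P+\frac{G_{a,o}}{\mathbf d_a}\qquad\text{for all }a,o. \tag{4}$$

PROOF. Suppose $(d,s)$ is strictly proper, and let $g(Q)=v(Q,Q)$.

(a) *Strict convexity.* If $P=\lambda Q+(1-\lambda)R$ with $Q\neq R$ and $0<\lambda<1$, then (3) and (2) give

$$g(P)=\lambda v(Q,P)+(1-\lambda)v(R,P)<\lambda g(Q)+(1-\lambda)g(R).$$

(b) *Full support.* If some policy had $\mathbf d_a=0$, then $g(Q)=\max_P v_{\mathbf d}(Q,P)$ would not depend on row $a$ of $Q$, so $g$ would be constant on a segment, contrary to (a).

(c) *The formula.* Given $\mathbf d$ and $P$, let $G_{a,o}=\mathbf d_a s_{a,o}(\mathbf d,P)$, which by regularity is finite wherever $P$ is positive. Then $G:P=g(P)$, so (4) is just the definition of $G$. The function $G:(Q-P)=v(Q,P)-g(P)$ is the same for every policy and is at most $g(Q)-g(P)$, so it serves as $g^\star(P)$.

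Conversely, suppose $d$ has full support and $s$ has the stated form.

(d) *Policy independence.* Multiplying (4) by $\mathbf d_aQ_{a,o}$ and summing gives

$$v_{\mathbf d}(Q,P)=g(P)+G:(Q-P).$$

The right side is the same for every matrix of $g^\star(P)$, which proves (1). It is at most $g(Q)$, with equality when $P=Q$.

(e) *Strictness.* Let $P\ne Q$ and $M=\frac12(P+Q)$. By (3), (d) and strict convexity,

$$g(P)+v(Q,P)=2v(M,P)\le 2g(M)<g(P)+g(Q).$$

Hence $v(Q,P)<g(Q)=v(Q,Q)$, which is (2). $\square$

Taking $g(P)=P:P$ and $G=2P$ shows that every decision rule with full support belongs to a strictly proper pair. Our farmer can therefore plant the most promising variety with probability $1-\epsilon$ for any small $\epsilon>0$, while step (b) rules out $\epsilon=0$.

### 4.2. One Matrix Does Not Always Suffice

Chen et al. [2012] write (4) with a matrix that depends only on $P$. The "if" direction of that statement is a special case of Theorem 4.1. For "only if," their proof asserts that $\mathbf d_as_{a,o}(\mathbf d,P)$ does not depend on $\mathbf d$. Both this assertion and the single-matrix conclusion can fail.

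**PROPOSITION 4.2 (A COUNTEREXAMPLE).** *There is a strictly proper pair with finite scores that satisfies (4) for no function $g$ and no matrices $G$ depending only on $P$.*

PROOF. Take three actions and any decision rule whose policies are $\mathbf d=(\frac12,\frac14,\frac14)$ and $\mathbf d'=(\frac14,\frac12,\frac14)$. Start from the strictly proper scores given by $g(P)=P:P$ and $G=2P$. Under $\mathbf d'$ only, subtract $1$ from the score if action 1 is drawn and add $1$ if action 3 is drawn. These actions are equally likely, so no expected score changes and the pair remains strictly proper.

Now $s_{3,o}(\mathbf d',P)=s_{3,o}(\mathbf d,P)+1$. Since $\mathbf d_3=\mathbf d'_3$, formula (4) with a single matrix would make these two scores equal. $\square$

The example adds a fair lottery on the action. Theorem 4.1 shows that nothing else can go wrong.

**COROLLARY 4.3 (SINGLE-MATRIX FORM).** *A pair $(d,s)$ is strictly proper if and only if $d$ has full support and*

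$$s_{a,o}(\mathbf d,P)=g(P)-G(P):P+\frac{G_{a,o}(P)}{\mathbf d_a}+b_a(\mathbf d,P),$$

*where $g$ is strictly convex, $G(P)$ is a matrix of a subgradient of $g$ at $P$, and the real numbers $b_a(\mathbf d,P)$ satisfy $\sum_a\mathbf d_ab_a(\mathbf d,P)=0$.*

*A strictly proper pair has such a form with $b=0$ if and only if, for some $k:\mathcal P\to\mathbb R$, the quantities $\mathbf d_a\big(s_{a,o}(\mathbf d,P)-k(P)\big)$ do not depend on the policy.*

PROOF. If $Q$ is $P$ with row $a$ replaced by the point mass on $o$, then

$$G:(Q-P)=G_{a,o}-\sum_{o'}G_{a,o'}P_{a,o'}.$$

The matrices of a subgradient are therefore exactly those obtained from any one of them by adding a real constant $r_a$ to each row $a$. Doing so adds

$$b_a=\frac{r_a}{\mathbf d_a}-\sum_{a'}r_{a'}$$

to the right side of (4). This $b$ has mean zero under $\mathbf d$, and every $b$ of mean zero arises, from $r_a=\mathbf d_ab_a$. Fixing one matrix $G(P)$ of each $g^\star(P)$ thus turns Theorem 4.1 into the first claim.

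For the second claim, if $b=0$ take $k(P)=g(P)-G(P):P$. Conversely, given $k$, add $r_a=-\mathbf d_ak(P)$ to the rows of the matrix in step (c). The resulting matrix does not depend on the policy, and the corresponding $b$ is zero. $\square$

So every strictly proper pair has the same expected scores as a pair in single-matrix form, and the conclusions Chen et al. [2012] draw from the theorem about incentives are unaffected. The identity asserted in their proof is the case $k=0$.

## 5. THE CASE OF A SINGLE EXPERT

A lone expert determines the policy by her own prediction. In this section we accordingly write $v(Q,P)=v_{d(P)}(Q,P)$, which still satisfies (3). A pair is strictly proper *for an expert* if $v(Q,P)<v(Q,Q)$ whenever $P\ne Q$. Our argument gives short proofs of the two results of Chen et al. [2012] on such pairs, their Theorems 5.1 and 5.2.

For the first we need one standard fact: a real-valued convex function on a convex subset of a Euclidean space is continuous on the relative interior of that set [Rockafellar 1970, Theorem 10.1]. The relative interior of $\mathcal P$ consists of its matrices with positive entries.

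**THEOREM 5.1 (FULL SUPPORT IS TYPICAL).** *If $(d,s)$ is strictly proper for an expert, then the predictions $P$ for which $d(P)$ lacks full support form a nowhere dense subset of $\mathcal P$.*

PROOF. By the calculation in step (a), $g(Q)=v(Q,Q)$ is strictly convex. There are finitely many actions, so it suffices to show that $\mathcal Z=\{P:d_a(P)=0\}$ is nowhere dense for each $a$.

Any nonempty open subset of $\mathcal P$ contains a segment of positive matrices that differ only in row $a$. By strict convexity, the segment contains $Q$ and $R$ with $g(Q)<g(R)$. Write $P'$ for $P$ with row $a$ replaced by row $a$ of $Q$, so that $R'=Q$. By continuity, $g(P')<g(P)$ for all $P$ near $R$. For $P\in\mathcal Z$, however, $g(P)=v(P',P)\le g(P')$. Hence a neighborhood of $R$ misses $\mathcal Z$. $\square$

**THEOREM 5.2 (STRICT PROPERNESS FOR AN EXPERT).** *A pair $(d,s)$ is strictly proper for an expert if and only if there are a strictly convex $g:\mathcal P\to\mathbb R$ and, for each $P$, a matrix $G$ of a subgradient of $g$ at $P$ with the following property. Row $a$ of $G$ is zero when $d_a(P)=0$, and the equality in (4) holds with $\mathbf d=d(P)$ when $d_a(P)>0$.*

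PROOF. For necessity, use steps (a) and (c) with $\mathbf d=d(P)$. The matrix in (c) has the required zero rows. For sufficiency, those rows contribute nothing to $G:Q$, so summing over the actions of positive probability in step (d) still gives $v(Q,P)=g(P)+G:(Q-P)$. Step (e) then applies unchanged. $\square$

## 6. CONCLUSION

With finitely many actions and outcomes and regular scores, the characterization of strictly proper pairs follows from evaluating an expected score at a mixture of two beliefs, once in each direction. Full support is a consequence of strict convexity, and the scoring formula comes from weighting each score by the probability of its action. A convex function and its subgradients fix all expected scores. They fix realized scores up to a fair lottery on the action, which the decision maker may choose separately for each policy and prediction.
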